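# Optimal invariant classification rules for high dimensional data with unequal covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observation is to be classified into one of two $p$-variate normal groups with unknown means and unknown, possibly unequal, covariance matrices. There are $N<p$ training observations, in comparable numbers from the two groups. We find, asymptotically, the smallest error of any rule invariant under rigid motions, even a rule designed for the true parameters. One polynomial-time rule, built from products of the two singular sample covariance matrices, attains this error. No sparsity or commutativity is assumed. For eigenvalues bounded away from zero and infinity, the result holds whenever $N\to\infty$ and $N=o(p)$. It also holds for $N\le cp$ with $c$ small, provided the mean difference is bounded and the covariance difference tends to zero in operator norm. For $N=O(p^\nu)$, $\nu<1$, the optimal error is given by an explicit series in traces of products of the population covariance matrices.

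*AMS subject classification:* primary 62H30; secondary 62H10, 60B20

*Keywords:* Invariance; Misclassification error; Quadratic discrimination; Singular Wishart; Unequal covariances

## 1. Introduction

Let $\Pi_i$ be the population $N_p(\mu_i,\Sigma_i)$, $i=1,2$, with $\mu_i$ and $\Sigma_i>0$ unknown. From independent samples of sizes $N_1,N_2$, with $N=N_1+N_2<p$, we must assign a further observation $x_0$ to one of the groups. Write $\bar x_i,S_i$ for the sample means and covariance matrices, $\bar x$ for the grand mean, and $d=\bar x_1-\bar x_2$. The error of a rule is $e=(e_1+e_2)/2$, where $e_i$ is the probability of misclassifying an observation from $\Pi_i$.

A rule is *invariant* if it is unchanged when the same orthogonal transformation and translation are applied to all observations. These are the rules that use only the labels and the pairwise distances. They include nearest neighbours, radial kernel machines, and regularized linear and quadratic discriminants. Let $e^*$ be the infimum of $e$ over all invariant rules at the given parameters. The minimizing rule may depend on those parameters.

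Srivastava [16] pointed out that invariance under all nonsingular transformations is impossible in this setting. He sought to use the information in the singular sample covariance matrices, which the Euclidean rule of Saranadasa [14] discards. For unequal covariances he proposed, without an error analysis, to choose the group that minimizes

$$(1+N_i^{-1})^{-1}(x_0-\bar x_i)'S_i^+(x_0-\bar x_i). \tag{1.1}$$

This leaves two questions: how much information do $S_1$ and $S_2$ contain, and which rule extracts all of it?

The errors of many particular rules have since been found. See [1,8] for distance-based and quadratic rules, [6,7] for regularized discriminants, and [12] for the best eigenvalue shrinkage under a common covariance. Kernel methods with $N\asymp p$ are analysed in [5,11], where covariance differences are detected at the scale $\operatorname{tr}(\Sigma_1-\Sigma_2)^2\asymp\sqrt p$. Lower bounds are known under sparsity [19]. We know of no earlier determination of $e^*$ for general unequal covariances in the ranges treated here.

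We answer both questions when $N$ is at most a small multiple of an effective dimension, under the conditions of Theorem 2.1. For a word $w=(a_1,\dots,a_k)$ in $\{1,2\}$ of length $|w|=k\ge0$, put

$$S_w=S_{a_1}\cdots S_{a_k},\qquad \Sigma_w=\Sigma_{a_1}\cdots\Sigma_{a_k},\qquad N_w=N_{a_1}\cdots N_{a_k}.$$

Let $\mathcal V_K$ be the linear span of the functions

$$1,\qquad (x-\bar x)'S_w(x-\bar x),\qquad d'S_w(x-\bar x),\qquad |w|\le K. \tag{1.2}$$

Our rule is as follows. Take $K=\lfloor(\log_2N)/10\rfloor$. Set aside $m=\lfloor\sqrt N\rfloor$ observations $y_{ij}$ from each group, and compute (1.2) from the others. With $\ell(s)=\log(1+e^{-s})$, let $\hat f\in\mathcal V_K$ minimize

$$\sum_{j=1}^m\{\ell(f(y_{1j}))+\ell(-f(y_{2j}))\}\quad\text{subject to}\quad \frac1{2m}\sum_{i,j}f(y_{ij})^2\le(\log N)^2. \tag{1.3}$$

Ties are broken by the norm of the coefficient vector. Classify $x_0$ into $\Pi_1$ if $\hat f(x_0)>0$. This is an invariant rule, given by a convex program in at most $4N^{1/10}$ variables.

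The main difficulty is the lower bound. The Gram matrix of the data is close in total variation to a Gaussian matrix only for $N\ll p^{1/3}$, even when $\Sigma_i=I$ [3]. We avoid approximating its density. Instead, repeated Gaussian integration by parts shows that its score function lies almost in $\mathcal V_K$. The contraction used is in the spirit of the perturbative solution of Schwinger–Dyson equations [4]. Polynomial approximation of invariant Bayes estimators was studied for matrix denoising in [15], and trace estimation with $N\ll p$ in [10].

Section 2 states the results and gives examples. Section 3 evaluates the errors, using four lemmas proved in the Appendix.

## 2. Classification when the population covariances are unequal

Throughout, $N\to\infty$, the ratios $N_i/N$ stay bounded away from zero, and $p$ and the parameters may vary with $N$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put

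$$\delta=\mu_1-\mu_2,\quad \Delta=\Sigma_1-\Sigma_2,\quad \sigma=\max_i\|\Sigma_i\|,\quad \tau=\tfrac12(\operatorname{tr}\Sigma_1^2+\operatorname{tr}\Sigma_2^2).$$

### 2.1. The smallest error

For $0\le t\le1$, let $E_t$, $\operatorname{Cov}_t$ and $\operatorname{sd}_t$ refer to the training samples together with

$$x_0\sim N_p(\mu(t),\Sigma(t)),\qquad \mu(t)=\mu_2+t\delta,\quad \Sigma(t)=\Sigma_2+t\Delta .$$

Thus $t=1$ is $\Pi_1$ and $t=0$ is $\Pi_2$. Regard $f\in\mathcal V_K$, with nonrandom coefficients, as a statistic of the full samples and $x_0$. Define

$$\Lambda(f)=E_1f-E_0f,\qquad D=\sup_{f\in\mathcal V_K}\frac{|\Lambda(f)|}{\operatorname{sd}_{1/2}(f)}, \tag{2.1}$$

with $K$ as above. So $D$ is a Mahalanobis distance between the two mean vectors of the statistics (1.2).

**Theorem 2.1.** *There is an absolute constant $\rho_0>0$ with the following property. Suppose that either*

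(a) $N\sigma^2/\tau\to0$, *or*

(b) $N\sigma(\sigma+\|\delta\|^2)\le\rho_0\tau$ *and* $N\|\Delta\|^2/\tau\to0$.

*Then $e^*=\Phi(-D/2)+o(1)$, and the rule (1.3) has error $e^*+o(1)$.*

Suppose the eigenvalues are bounded away from zero and infinity. Then (a) says $N=o(p)$. Condition (b) allows $N$ to be a small fixed multiple of $p$, if $\|\delta\|$ is bounded and $\|\Delta\|\to0$. The theorem itself needs no lower bound on the eigenvalues.

### 2.2. An explicit distance

**Theorem 2.2.** *Suppose that $N\sigma^2/\tau\le N^{-\gamma}$ for a fixed $\gamma>0$. Then $e^*=\Phi(-D_\infty/2)+o(1)$, where*

$$D_\infty^2=\frac{N_1N_2}{N}\,\frac{\|\delta\|^4}{\tau}+\sum_w\frac{N_w\{\operatorname{tr}(\Delta\Sigma_w)\}^2}{2\,\tau^{|w|+1}} \tag{2.2}$$

*and the sum is over all words, including the empty word.*

For eigenvalues bounded away from zero and infinity, this covers $N=O(p^\nu)$ for every $\nu<1$, the range considered in [16]. Under the hypothesis of Theorem 2.2, an invariant rule with vanishing error exists if and only if $D_\infty\to\infty$. No invariant rule beats guessing if $D_\infty\to0$. If $\Sigma_1=\Sigma_2$, only the first term remains, and the sample covariance matrices have no first-order value.

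**Remark 2.1.** We have not optimized $\rho_0$. Nothing is claimed for large $N/p$, for eigenvalues large enough to violate the hypotheses, or for non-normal data.

### 2.3. Two examples

In this subsection the eigenvalues are bounded away from zero and infinity.

*Longer words matter at larger sample sizes.* Let $N\asymp p^\nu$, $0<\nu<1$, and fix $k\ge2$. Since $\|\Delta\|_F^2=\operatorname{tr}\Delta\Sigma_1-\operatorname{tr}\Delta\Sigma_2$, the words of length at least $k$ contribute $O\{\sqrt N(N/p)^{k-1}D_1\}$ to (2.2), where $D_1^2$ is the contribution of length one. They are therefore negligible when $\nu<(2k-2)/(2k-1)$.

This threshold is sharp. Let $\Sigma$ have $k+1$ fixed distinct eigenvalues of equal multiplicity. Let $P$ be the orthogonal polynomial of degree $k$ for these eigenvalues. Take

$$\delta=0,\qquad \Sigma_{1},\Sigma_2=\Sigma\pm sP(\Sigma),\qquad s=N^{-1/4}/\log N .$$

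The words shorter than $k$ contribute $O(Ns^4)=o(1)$. Those of length $k$ contribute an amount of order $s^2p(N/p)^k$, which diverges if $\nu>(2k-2)/(2k-1)$. So new information appears at each of the exponents $2/3,\,4/5,\,6/7,\dots$. Beyond $2/3$ one can have $e^*\to0$ although $\delta=0$, $\operatorname{tr}\Delta=0$ and $\operatorname{tr}\Delta^2=o(p/\sqrt N)$.

*The rule (1.1) can be almost always wrong.* Let $\delta=0$ and $N_1=N_2=n+1=o(p)$. Let $\Sigma_1,\Sigma_2$ have the same eigenvalues, with $\|\Delta\|_F^2\asymp p$. Write $nS_i=X_iX_i'$ with $X_i$ of order $p\times n$. Then $S_i^+=nX_i(X_i'X_i)^{-2}X_i'$ and $\|X_i'X_i/\operatorname{tr}\Sigma_1-I\|\to0$ in probability. For $x_0\in\Pi_c$, the quantity (1.1) is therefore

$$(1+o_P(1))\,n^2\operatorname{tr}(\Sigma_i\Sigma_c)/(\operatorname{tr}\Sigma_1)^2 .$$

This is larger for the correct group, because $\operatorname{tr}\Sigma_c^2-\operatorname{tr}\Sigma_1\Sigma_2=\|\Delta\|_F^2/2$. The error of (1.1) thus tends to one. The error of (1.3) tends to zero, by Theorem 2.1 and Section 3.1.

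## 3. Evaluation of misclassification errors

### 3.1. Reductions

By scaling and translation, assume $\tau=1$ and $N_1\mu_1+N_2\mu_2=0$. We may pass to subsequences, and we take $N$ large. Constants $C$ do not depend on $N$, $p$ or $t$.

For $a=1,2$, let $X_a$ be the $p\times n_a$ matrix of Helmert contrasts of sample $a$, where $n_a=N_a-1$. Its columns are independent $N_p(0,\Sigma_a)$, and $n_aS_a=X_aX_a'$. Put

$$X_0=x_0-\bar x,\quad X_d=(N_1N_2/N)^{1/2}d,\quad X=(X_0,X_d,X_1,X_2),\quad G=X'X .$$

The $N\times N$ matrix $G$ is a maximal invariant. Let

$$\theta_d=(N_1N_2/N)^{1/2}\|\delta\|^2,\qquad \vartheta=\max\{\theta_d,\ |\operatorname{tr}\Delta|,\ \sqrt N|\operatorname{tr}\Delta\Sigma_1|,\ \sqrt N|\operatorname{tr}\Delta\Sigma_2|\}.$$

**The case $\vartheta\to\infty$.** Here we use only $N\sigma^2\le1$. The statistic $X_d'X_0$ has $\Lambda=\theta_d$ and variance at most $C(1+N\sigma\|\delta\|^2)\le C(1+\theta_d)$.

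If $\theta_d$ is bounded, use $\|X_0\|^2$ and $\sqrt N X_0'S_aX_0$ instead. Their values of $\Lambda$ are $\operatorname{tr}\Delta+o(1)$ and $\sqrt N\operatorname{tr}\Delta\Sigma_a+o(1)$, and their variances are bounded. For the latter statistic, put $B=E_tX_0X_0'$, so that $\|B\|_F\le C$. The conditional variance of $X_0'S_aX_0$ given $S_a$ is at most $2\operatorname{tr}(S_aB)^2$, and

$$E\operatorname{tr}(S_aB)^2=(1+n_a^{-1})\operatorname{tr}(\Sigma_aB)^2+n_a^{-1}(\operatorname{tr}\Sigma_aB)^2\le C/N .$$

Also $\operatorname{Var}\operatorname{tr}(S_aB)\le C/N$. Hence

$$\text{some } f\in\mathcal V_K \text{ has }\ \max_t\operatorname{sd}_t(f)=o(|\Lambda(f)|). \tag{3.1}$$

It follows that $D\to\infty$ and $e^*\to0$. Also $D_\infty\to\infty$ whenever (2.2) is considered.

**The case of bounded $\vartheta$.** We assume this from now on, except in Section 3.5. Then

$$\|\Delta\|_F^2=O(N^{-1/2}),\qquad \operatorname{tr}\Sigma_a\Sigma_b=1+O(N^{-1/2}), \tag{3.2}$$

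and (a) implies (b). For Theorem 2.1, let $\varepsilon$ be a small absolute constant, chosen below, and put $\rho_0=\varepsilon^4/4$. For Theorem 2.2, assume $\gamma\le1$ and let $\varepsilon=N^{-\gamma/10}$. In both cases

$$4N\sigma(\sigma+\|\delta\|^2)\le\varepsilon^4,\qquad \eta:=N^{-1/4}+\varepsilon^{-1}(\sqrt N\|\Delta\|)^{1/2}\to0. \tag{3.3}$$

Write $\eta_t=\eta/\sqrt{t(1-t)}$.

### 3.2. Letters and forms

Write $X_a=\Sigma_a^{1/2}Z_a$ for $a=1,2$. Let $\zeta_1,\dots,\zeta_4$ be further independent $N_p(0,I)$ vectors, and put $F=\Sigma_1^{1/2}-\Sigma_2^{1/2}$. We realize all values of $t$ on one probability space by

$$x_0=\mu(t)+\xi_t,\qquad \xi_t=(\Sigma_2^{1/2}+tF)\zeta_1+\sqrt{t(1-t)}\,F\zeta_2,\qquad \bar x_a=\mu_a+N_a^{-1/2}\Sigma_a^{1/2}\zeta_{a+2}.$$

Let $Z_*=(\zeta_1',\dots,\zeta_4',\sqrt N)'$, a single column whose last coordinate is nonrandom. For each block $a\in\{0,d,1,2\}$ we then have $X_a=T_aZ_{[a]}$ with $T_a$ nonrandom, where $[0]=[d]=*$, $[1]=1$ and $[2]=2$.

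Let $J$ be the projection that removes the nonrandom coordinate; on $\mathbb R^p$ it is the identity. For $\alpha,\beta\in\{*,1,2\}$ and a nonrandom matrix $A$, define the *letter* $Y(A)$ and the seminorm $|A|$ by

$$Y(A)=N^{-1/2}(Z_\alpha'AZ_\beta-EZ_\alpha'AZ_\beta),\qquad |A|=\max\Big\{\|JAJ\|_F,\ \frac{\sqrt N\|AJ\|}{\varepsilon},\ \frac{\sqrt N\|JA\|}{\varepsilon}\Big\}.$$

The definitions give the product rule

$$Z_\alpha'AJBZ_\beta=cI+Y(\sqrt N AJB),\qquad |\sqrt NAJB|\le\varepsilon|A||B|. \tag{3.4}$$

Here $c=0$ if $\alpha\ne\beta$. Otherwise $c$ is within $\varepsilon^2|A||B|$ of $\operatorname{tr}(JAJBJ)$, so that $|c|\le2|A||B|$.

Put $H_{ab}=T_a'T_b$. The *Gram letters* $W_{ab}=Y(H_{ab})$ are the blocks of $N^{-1/2}(G-E_tG)$. We have $\|T_aJ\|^2\le2\sigma$ and $\|T_a\|^2\le2\sigma+\|\delta\|^2$. Hence, by (3.2) and (3.3),

$$|H_{ab}|\le2,\qquad |H_{ab}(I-J)|\le\varepsilon. \tag{3.5}$$

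For $[a]=[c]$, the matrix $T_cJT_a'$ is the covariance of corresponding columns of $X_c$ and $X_a$. The cross-covariance of $X_0$ and $X_d$ has Frobenius norm at most $\|\Delta\|_F/\sqrt N$. So, for $[c]=[a]$ and $[\tilde b]=[b]$,

$$\operatorname{tr}(JH_{ab}JH_{\tilde bc}J)=1\{c=a,\ \tilde b=b\}+O(N^{-1/2}). \tag{3.6}$$

Next, $\|F\|^2\le\|\Delta\|$ by operator monotonicity of the square root. Also $\|F\Sigma_a^{1/2}\|_F\le\|\Delta\|_F$. To see this, use the eigenbasis of $\Sigma_1$ for rows and that of $\Sigma_2$ for columns. The entries of $\Delta$ are then those of $F$ multiplied by $\sqrt{\lambda_i(\Sigma_1)}+\sqrt{\lambda_j(\Sigma_2)}$. With $\dot T=dT_0/dt$, whose last column is $\delta/\sqrt N$, these bounds give

$$|FT_c|\le C\eta,\qquad |\dot T'T_c|\le C\eta_t. \tag{3.7}$$

A *form* is a scalar $W_{sa_1}W_{a_1a_2}\cdots W_{a_ks'}$, with $s,s'\in\{0,d\}$, $a_i\in\{1,2\}$ and $k\ge0$. It is a *test form* if $s=0$ or $s'=0$. A test form with at most $K+1$ letters belongs to $\mathcal V_K$.

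Let $R$ be a large absolute constant, and let $l(q)$ be the number of letters of $q$. A combination $\text{const}+\sum c_qq$ of test forms has *size at most $b$* if $\sum|c_q|R^{l(q)}\le Nb$.

### 3.3. The score of the maximal invariant

Below, $\varphi=\varphi(G)$ is smooth, and it and its gradient grow at most polynomially.

**Proposition 3.1.** *Let $K$ be any integer with $\varepsilon^{K/2}\le1/N$. For each $0<t<1$ there is a combination $h_t$ of test forms with at most $K+1$ letters, of size at most $C\eta_t$, such that for every $\varphi$*

$$\Big|\frac d{dt}E_t\varphi-\operatorname{Cov}_t(\varphi,h_t)\Big|\le C\eta_t\operatorname{sd}_t(\varphi). \tag{3.8}$$

The value of $K$ in Section 1 qualifies if $\varepsilon\le2^{-30}$. For Theorem 2.2, a fixed $K$ also qualifies.

**Proof.** Define the symmetric matrix $\nabla\varphi$ by $d\varphi=\frac12\operatorname{tr}(\nabla\varphi\,dG)$. Let $\partial_{ab}$ be the blocks of $N^{-1/2}\nabla\varphi$.

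A *monomial* is a product of factors whose adjacent blocks in $\{*,1,2\}$ agree, and which begins and ends with $*$. It is a scalar. The permitted factors and their weights are:

- Gram letters, of weight $R$;
- at most one factor $\partial_{ab}$, of weight $R^2$;
- *free letters* $Y(A)$ with $|A|\le1$, of weight $R^3$.

The weight of a monomial is the product of the weights of its factors. The weight of $\sum c_qq$ is $\sum|c_q|\operatorname{wt}(q)$. The *value* of $q$ is $E_tq$ if $q$ contains $\partial$, and $E_t[\varphi q]$ otherwise.

*Step 1: the starting point.* Differentiation gives

$$\frac d{dt}E_t\varphi=N\sum_cE_t[Y(\dot T'T_c)\partial_{c0}]+\sqrt N\sum_{c=0,d}E_t[(\dot TZ_*)'X_c]\,E_t\partial_{c0}.$$

The two expected inner products are $\frac12\operatorname{tr}\Delta+\delta'\mu(t)$ and $\theta_d$, both bounded. By (3.7), the derivative is the value of a combination of weight at most $CN\eta_t$, whose monomials have at most two factors.

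*Step 2: integration by parts.* Let $u'Y(A)v$ be a product of letters, where $A=AJ$, $|A|\le2$, and $Y(A)$ has blocks $(\alpha,\beta)$. Let $\mathcal D_{ij}$ be the derivative in which column $j$ of $Z_\beta$ moves in the direction $JA'z_i$, where $z_i$ is column $i$ of $Z_\alpha$. Gaussian integration by parts gives $E[Y(A)_{ij}f]=N^{-1/2}E\mathcal D_{ij}f$. Take $f=u_iv_j\varphi$ and sum over $i,j$:

$$E_t[\varphi\,u'Y(A)v]=E_t[\varphi\,\mathcal C]+\sum_{\tilde b:[\tilde b]=\beta}\ \sum_cE_t\big[u'(Z_\alpha'AJH_{\tilde bc}Z_{[c]})\,\partial_{c\tilde b}\,v\big], \tag{3.9}$$

where $\mathcal C=N^{-1/2}\sum_{i,j}\mathcal D_{ij}(u_iv_j)$.

We compute $\mathcal C$ by the product rule, suppressing the block subscripts of $Z$. Each letter in $v$, say $v=v_1Y(B)v_2$, contributes

$$(N^{-1}\operatorname{tr}v_1)\,u'(Z'AJBZ)v_2\qquad\text{and}\qquad N^{-1}v_2'v_1(Z'BJA'Z)u .$$

Each letter in $u$, say $u'=u_1'Y(B)u_2$, contributes

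$$(u_1'v)\,N^{-1}\operatorname{tr}\{(Z'AJBZ)u_2\}\qquad\text{and}\qquad N^{-1}u_1'(Z'BJA'Z)u_2'v .$$

In each pair, the first term is present when the left block of $Y(B)$ is $\beta$. The second is present when its right block is $\beta$.

Let $\omega=\operatorname{wt}(u)\operatorname{wt}(v)$. Drop the second terms, and replace each normalized trace by its expectation. By (3.4) and Lemma A.1, the total error in $L^2$ is at most $C\omega/N$ when $R$ is large.

Suppose $Y(B)$ is separated from $Y(A)$ by $j$ letters. The retained term loses those $j$ letters and $Y(B)$, each of weight at least $R$. Its coefficient is at most $C_1^{j+1}$, and it may gain one free letter with coefficient at most $4\varepsilon$. Here and below $C_1$ denotes absolute constants. Require

$$\varepsilon^{1/2}R^5\le1 .$$

Summing over $j$, we find that the retained part of $\mathcal C$ has weight at most $C_1\omega/R$.

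*Step 3: two substitutions.* First consider a monomial $u'Y(A)v$ with no $\partial$, where $Y(A)$ is free. Its weight is $R^3\omega$. Write

$$Y(A)=Y(AJ)+Y((I-J)A'J)' .$$

Apply (3.9) to the first part, and to the transposed monomial for the second part. By (3.4) and (3.5), the result has weight at most

$$C_1\omega(R^{-1}+R^2+\varepsilon R^5)\le C_1R^2\omega .$$

Next consider $u'\partial_{ab}v$, of weight $R^2\omega$. Apply (3.9) with $A=H_{ab}J$. By (3.4) and (3.6), the double sum is the value of the sum of three parts: $u'\partial_{ab}v$; terms $u'\partial_{c\tilde b}v$ with coefficients $O(\varepsilon)$; and terms $u'Y(B)\partial_{c\tilde b}v$ with $|B|\le4\varepsilon$. On the left side,

$$Y(H_{ab}J)=W_{ab}-Y(H_{ab}(I-J)).$$

Solve for the value of $u'\partial_{ab}v$. By (3.5), the result has weight at most

$$C_1\omega(R+\varepsilon R^3+R^{-1}+\varepsilon R^2+\varepsilon R^5)\le C_1R\omega .$$

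Fix $R$ so large that both substitutions at least halve the weight, and then fix the constant $\varepsilon$. Each substitution has error at most $C\|\varphi\|_{L^2}/N$ times the weight of the monomial replaced.

A substitution adds at most one factor, and does so only with a coefficient $O(\varepsilon)$. The halving therefore also holds if the weight of every factor is multiplied by $\lambda=\varepsilon^{-1/2}$.

*Step 4: iteration.* Call a monomial terminal if it contains only Gram letters. Apply the substitutions to all non-terminal monomials, $L$ times in succession. The non-terminal remainder has weight at most $2^{-L}CN\eta_t$. By Lemmas A.1 and A.2, its value is at most $\eta_t\|\varphi\|_{L^2}$ in modulus when $L$ is a large multiple of $\log N$. All monomials have $O(\log N)$ factors, so those lemmas apply.

The errors sum geometrically. We obtain terminal monomials with

$$\Big|\frac d{dt}E_t\varphi-E_t\Big[\varphi\sum c_qq\Big]\Big|\le C\eta_t\|\varphi\|_{L^2}, \tag{3.10}$$

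$$\sum|c_q|R^{l(q)}\le CN\eta_t,\qquad \sum|c_q|(R\lambda)^{l(q)}\le CN\eta_t\lambda^2 .$$

*Step 5: reduction to test forms.* A terminal monomial is a product of forms. Replace it by its first-order expansion about the expectations of those forms. Each remainder term contains two centred forms. By Lemma A.1, the remainder is therefore at most $CR^{l(q)}/N$ in $L^2$. The two coefficient bounds persist.

Now drop the forms with more than $K+1$ letters. This costs at most $CN\eta_t\lambda^{-K}\le C\eta_t$ in $L^2$.

What remains is $h_t+g$. Here $h_t$ is a combination of test forms, centred under $E_t$, and $g$ is a polynomial in $G$ that does not involve $x_0$. Take $\varphi=g$ in (3.10). The derivative is zero, and $|E_t[gh_t]|\le C\eta_t\|g\|_{L^2}$ by Lemma A.3(i). Hence $\|g\|_{L^2}\le C\eta_t$, and $g$ may be dropped. Centring $\varphi$ gives (3.8). ∎

### 3.4. The error of the best invariant rule

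Put $h=h_{1/2}$. For $f\in\mathcal V_K$, the function $E_tf$ is quadratic in $t$, so its derivative at $1/2$ is $\Lambda(f)$. Thus (3.8) gives

$$\operatorname{sd}_{1/2}(h)=D+O(\eta),\qquad \Lambda(h)=D^2+O(\eta(D+1)). \tag{3.11}$$

By Lemma A.3(ii), $\operatorname{sd}_t(h)=D+O(\eta(D+1))$ uniformly in $t$. If $D\to\infty$, then (3.1) holds and $e^*\to0$. So assume that $D$ converges to a finite limit.

We first show that $h$ serves as the score for every $t$. Let $f=h_t-h$, which has size at most $C\eta_t$. Apply (3.8) at $t$ and at $1/2$, and use Lemma A.3(ii) and (iii). Each of $\operatorname{Cov}_t(f,h_t)$ and $\operatorname{Cov}_t(f,h)$ then equals $\Lambda(f)+O\{\eta_t(1+\operatorname{sd}_t(f))\}$. Subtraction gives $\operatorname{sd}_t(f)\le C(\eta_t+\sqrt{\eta_t})$.

Put $s=t-1/2$. By (3.11) and Lemma A.3(iii), $E_th=sD^2+o(1)$ uniformly. Therefore, for $|\varphi|\le1$,

$$\frac d{dt}E_t\varphi=E_t[\varphi\,(h-sD^2)]+O(\eta_t+\sqrt{\eta_t})+o(1).$$

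The integral of the error terms over $0<t<1$ tends to zero.

Apply this to $\psi(G)\chi(h)e^{-sh+s^2D^2/2}$, where $|\psi|\le1$ and $\chi$ is a fixed smooth function of compact support. The main term cancels against the explicit derivative in $s$. Integrating and absorbing the exponential into $\chi$, we get

$$E_t[\psi\chi(h)]=E_{1/2}\big[\psi\chi(h)e^{sh-s^2D^2/2}\big]+o(1). \tag{3.12}$$

This is uniform in smooth $\psi$, and hence in all measurable $|\psi|\le1$.

The statistic $h$ is tight under each $t$. Take $\psi=1$ and let $\chi\uparrow1$. Every limit law of $h$ under $t=1/2$ then has moment generating function $\lim e^{s^2D^2/2}$ for $|s|\le1/2$. So $h$ is asymptotically $N(sD^2,D^2)$ under $t$.

By (3.12), every invariant rule has error at least

$$\tfrac12E_{1/2}\big[\chi(h)e^{-|h|/2-D^2/8}\big]-o(1),\qquad 0\le\chi\le1 .$$

As $\chi\uparrow1$, the limit of this bound tends to that of $\Phi(-D/2)$. Thresholding $h$ at zero attains it, and guessing does so if $D\to0$. This proves the first assertion of Theorem 2.1.

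### 3.5. The error of the rule (1.3)

Let $\mathcal L(f)=\frac12E_1\ell(f)+\frac12E_0\ell(-f)$. Let $\mathcal L^*$ be its infimum over all invariant statistics of the full data. We claim that

$$\text{some } h\in\mathcal V_K\text{ has }\ \max(E_0h^2,E_1h^2)\le\log N\ \text{ and }\ \mathcal L(h)\le\mathcal L^*+o(1). \tag{3.13}$$

If (3.1) holds, shift and rescale $f$ so that its two means tend slowly to $\pm\infty$ while its variances tend to zero. Then $\mathcal L(f)\to0$.

Otherwise use $h$ from Section 3.4. Clipping a competitor $f$ to $[-B,B]$ raises its risk by at most $e^{-B}$, and makes (3.12) applicable to $\ell(\pm f)$. The expression $e^{h/2}\ell(f)+e^{-h/2}\ell(-f)$ is minimized at $f=h$. Let $\chi\uparrow1$ and $B\to\infty$. The bounded second moments of $h$ then give (3.13).

*Setting observations aside costs nothing.* Given $x_0$, the statistic $h$ is a polynomial of degree at most $k=2K+2$ in the training observations, symmetric within each sample. It is therefore a two-sample U-statistic of order $(k,k)$. A symmetric kernel is determined by its U-statistic, so the kernel is invariant under rigid motions.

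Let $\tilde h$ be the U-statistic with the same kernel on the reduced samples. Then $h$ is the average of $\tilde h$ over all choices of the observations set aside. In the Hoeffding decomposition [9], reducing the samples multiplies the variance of each component by $1+O(km/N)$. Thus

$$E_t(\tilde h-h)^2\le C(km/N)\log N\to0,\qquad t=0,1.$$

The infimum of $\mathcal L$ for the reduced samples is therefore at most $\mathcal L^*+o(1)$. Apply (3.13) to those samples. We obtain $h^\circ$ in the span used by (1.3), with second moments at most $\log N$ and $\mathcal L(h^\circ)\le\mathcal L^*+o(1)$.

*Estimating the coefficients.* Condition on the reduced samples. The span has dimension $M\le4N^{1/10}$. Give it the $L^2$ norm of the equal mixture of $\Pi_1$ and $\Pi_2$. Its elements are quadratic polynomials, so $Ef^4\le81(Ef^2)^2$ in each population by Gaussian hypercontractivity.

In an orthonormal basis, the empirical second-moment matrix thus has mean squared Frobenius error $O(M^2/m)$. Except with probability $O(M^2/m)$, the empirical and population norms agree within a factor of two. By symmetrization and contraction, the expected uniform error of the empirical logistic risk on the ball of radius $2\log N$ is $O(\sqrt{M/m}\log N)$. Also, $h^\circ$ is feasible in (1.3) except with probability $1/\log N$.

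Clip $\hat f$ at $\pm\log\log N$, which does not change the decision. The exceptional events then contribute $o(1)$ to its risk, and the clipped statistic has risk at most $\mathcal L^*+o(1)$.

For any statistic measurable with respect to a given $\sigma$-field, the excess classification error is at most a constant times the square root of the excess logistic risk [2,20]. Apply this to the $\sigma$-field of $G$. The error of (1.3) is then $e^*+o(1)$, which completes the proof of Theorem 2.1. ∎

### 3.6. Proof of Theorem 2.2

Now $\varepsilon\to0$, and Proposition 3.1 holds with a fixed $K_0=\lceil20/\gamma\rceil$. Relation (3.11) holds with this shorter $h$ as well. The words of length $k\ge1$ contribute at most $CN\|\Delta\|_F^2(N\sigma^2)^{k-1}$ to (2.2). By (3.2), those longer than $K_0$ contribute $o(1)$ in total.

Put $X_\bullet=(X_d,X_1,X_2)$. A combination $f$ of test forms, of size at most $b$, can be written

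$$f=c_0\|X_0\|^2+X_0'X_\bullet QX_\bullet'X_0+X_0'X_\bullet r+\text{const}. \tag{3.14}$$

Here $Q$ is symmetric and supported on the blocks $1,2$, and the entry $r_d$ of $r$ is nonrandom. By Lemma A.3,

$$\operatorname{sd}_{1/2}(f)=(1+O(\varepsilon))\,(2c_0^2+2E\|Q\|_F^2+E\|r\|^2)^{1/2}+O(b),$$

$$\Lambda(f)=c_0\operatorname{tr}\Delta+E\operatorname{tr}(QX_\bullet'\Delta X_\bullet)+Er'X_\bullet'\delta+O(b).$$

Since $N\sigma\|\delta\|^2\to0$, the third term of $\Lambda(f)$ is $\theta_dr_d+o\{(E\|r\|^2)^{1/2}\}$.

Expand $Q=N^{-1/2}\sum_{1\le|w|\le K_0}c_wU_w$ in the polynomials of Lemma A.4. Put $\theta_w=N^{|w|/2}\operatorname{tr}(\Delta\Sigma_w)$ and $\pi_w=\prod_i(n_{a_i}/N)$. That lemma gives

$$E\|Q\|_F^2=(1+o(1))\sum\pi_wc_w^2,\qquad E\operatorname{tr}(QX_\bullet'\Delta X_\bullet)=\sum\pi_wc_w\theta_w+o(\|c\|\|\theta\|).$$

Take $f=h$, for which $b\to0$. The Cauchy–Schwarz inequality and (3.11) give $D\le(1+o(1))D_\infty+o(1)$.

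Conversely, take $c_0=\frac12\operatorname{tr}\Delta$, $c_w=\frac12\theta_w$ and $r_d=\theta_d$, with the other entries of $r$ zero. Symmetrizing $Q$ leaves $f$ unchanged and does not increase $\|Q\|_F$. Here $b=O(D_\infty/\sqrt N)$, and we get $D\ge(1-o(1))D_\infty-o(1)$. The result follows from Theorem 2.1. ∎

## Appendix

The assumptions and notation are those of Section 3, with $\vartheta$ bounded.

**Lemma A.1.** *The operator norm of a letter $Y(A)$ has $L^N$ norm at most $C_1|A|$. Consider products of $l=O(\log N)$ letters with $|A|\le2$. In $L^8$:*

(i) *such a product has operator norm at most $C_1^l$;*

(ii) *if it is a monomial $q$, then $q-Eq$ is at most $C_1^lN^{-1/2}$;*

(iii) *if it is a square matrix $M$, then $N^{-1}(\operatorname{tr}M-E\operatorname{tr}M)$ is at most $C_1^l/N$.*

**Proof.** Let $|A|\le1$, and let $u,v$ be unit vectors. The variable $\sqrt Nu'Y(A)v$ is a centred Gaussian polynomial of degree two. Its quadratic part has Frobenius norm at most $1$ and operator norm at most $\varepsilon/\sqrt N$. Its linear part has norm at most $2\varepsilon$.

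By the Hanson–Wright inequality [17], it exceeds $C_1(\sqrt x+x/\sqrt N)$ in modulus with probability at most $4e^{-x}$. A union bound over nets with at most $9^{2N}$ pairs gives the first assertion. Hölder's inequality gives (i).

The derivative of $Y(A)$ in a unit direction of the Gaussian variables has Frobenius norm at most $N^{-1/2}(\|JAZ_\beta\|+\|JA'Z_\alpha\|)$. By (3.4), this is at most $C_1N^{-1/2}$ in $L^N$. The Gaussian Poincaré inequality in $L^8$ gives (ii). Together with $|\operatorname{tr}(BM)|\le\sqrt N\|B\|_F\|M\|$, it gives (iii). ∎

**Lemma A.2.** *If $u'\partial_{ab}v$ is a monomial with $l=O(\log N)$ letters, then $|E_t[u'\partial_{ab}v]|\le N^{C_1}C_1^l\|\varphi\|_{L^2}$.*

**Proof.** Let $b\in\{1,2\}$ and $B=X'\Sigma_bX$. Let $\hat u\in\mathbb R^N$ equal $u$ on block $a$ and zero elsewhere. Moving $Z_b$ in the direction

$$V=\Sigma_b^{1/2}XB^{-1}\hat uv'$$

changes $\varphi$ at the rate $u'(\nabla\varphi)_{ab}v$. By Gaussian integration by parts and the $L^2$ bound for the divergence [13, Proposition 1.3.1], the expectation of this rate is at most

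$$\|\varphi\|_{L^2}\,(E\|V\|_F^2+E\|\nabla V\|_F^2)^{1/2}.$$

For $b=0$, move $(\zeta_1,\zeta_2)$ in the same way, with $\Sigma(t)$ in place of $\Sigma_b$. For $b=d$, move $\zeta_3$ and use $\Sigma_1$. This gives a nonvanishing multiple of the required term, plus a bounded multiple of the term with $b=0$.

The matrix $\Sigma_b^{1/2}X$ and its derivative have Frobenius norms $O(\sqrt N)$ in every fixed $L^k$, whatever $p$ is. The vectors $u,v$ and their derivatives are controlled as in Lemma A.1. It remains to bound fixed moments of $\|B^{-1}\|$ by powers of $N$.

Let $\tilde B$ be $B$ without row and column $0$. Each diagonal entry of $\tilde B^{-1}$, and also $(B^{-1})_{00}$, is the inverse squared distance from one column of $\Sigma_b^{1/2}X$ to the span of other columns. Condition on those other columns. The projected column is normal. By (3.2) and (3.3), its covariance has trace at least $1/2$ and norm at most $1/N$.

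The Laplace transform of its squared length is thus at most $(1+2x/N)^{-N/4}$. Its fixed negative moments are therefore bounded. Taking the trace bounds $\|\tilde B^{-1}\|$, and block inversion then bounds $\|B^{-1}\|$. ∎

**Lemma A.3.** *Let $f$ be a combination of test forms with $O(\log N)$ letters each, of size at most $b$. Let $\mathcal T$ denote the training data, and let $f^{(t)}$ be $f-E_tf$ evaluated at $x_0=\mu(t)+\xi_t$. Uniformly in $t\in[0,1]$:*

(i) $\|E_t(f\mid\mathcal T)-E_tf\|_{L^2}\le Cb$;

(ii) $\|f^{(t)}-f^{(1/2)}\|_{L^2}\le C\{\eta\operatorname{sd}_{1/2}(f)+b\}$;

(iii) $|\frac d{dt}E_tf-\Lambda(f)|\le Cb$.

*The two formulas following (3.14) also hold.*

**Proof.** In (3.14) we have $|c_0|\le Cb\sqrt N$, and $\|Q\|\le Cb$ in $L^8$. Put $y=X_\bullet'(\mu(t)-\bar x)$. We can write $\sqrt N(\mu(t)-\bar x)=\tilde TZ_*$, where $\tilde T$ obeys the same bounds as $T_a$. So the blocks of $y-Ey$ are letters of seminorm at most $2$. Also $Ey$ is bounded and supported on block $d$. Now

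$$E_t(f\mid\mathcal T)=c_0\|\mu(t)-\bar x\|^2+\operatorname{tr}\{QX_\bullet'\Sigma(t)X_\bullet\}+y'Qy+y'r+c_0\operatorname{tr}\Sigma(t)+\text{const}.$$

The first term fluctuates by $O(b)$, and the third is $O(b)$. The second fluctuates by $O(b)$, by (3.4) and Lemma A.1(iii). The fourth is $N^{-1/2}$ times a combination of monomials, and fluctuates by $O(b)$, by Lemma A.1(ii). This proves (i) and the formula for $\Lambda(f)$.

The coefficient of $t^2$ in $E_tf$ is $c_0\|\delta\|^2+E\,\delta'X_\bullet QX_\bullet'\delta=O(b)$. This proves (iii).

Let $g(\xi_t)$ be $c_0\|\xi_t\|^2+\xi_t'X_\bullet QX_\bullet'\xi_t+\xi_t'X_\bullet r$, centred conditionally on $\mathcal T$. Then

$$f-E_t(f\mid\mathcal T)-g(\xi_t)=2c_0(\mu(t)-\bar x)'\xi_t+2y'QX_\bullet'\xi_t ,$$

which is $O(b)$ in $L^2$. So $f^{(t)}=g(\xi_t)+O(b)$ in $L^2$.

Write $\bar\Sigma=\Sigma(1/2)$. By (3.4), (3.7) and Lemma A.1, outside an event of probability $O(e^{-N})$,

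$$\|X_\bullet'\bar\Sigma X_\bullet-I\|\le C_1\varepsilon,\qquad \|FX_\bullet\|\le C\eta .$$

The exceptional event contributes $O(b)$ to all the $L^2$ norms involved. Outside it, the conditional variance of $g(\xi_{1/2})$ is

$$2\|\bar\Sigma^{1/2}(c_0I+X_\bullet QX_\bullet')\bar\Sigma^{1/2}\|_F^2+\|\bar\Sigma^{1/2}X_\bullet r\|^2=(1+O(\varepsilon))(2c_0^2+2\|Q\|_F^2+\|r\|^2).$$

Here the cross term is at most $C_1\sqrt N\sigma|c_0|\|Q\|_F$. This gives the formula for $\operatorname{sd}_{1/2}(f)$.

Finally, $\xi_t-\xi_{1/2}=F(s_1\zeta_1+s_2\zeta_2)$ with $|s_i|\le1/2$. We have $\|FX_\bullet\|\le C\eta$ and $\|F\Sigma_a^{1/2}\|_F\le C\eta$. So the conditional standard deviation of $g(\xi_t)-g(\xi_{1/2})$ is at most $C\eta(|c_0|+\|Q\|_F+\|r\|)$. This proves (ii). ∎

For the last lemma, let $\tilde X=(X_1,X_2)$ and $W=N^{-1/2}(\tilde X'\tilde X-E\tilde X'\tilde X)$. Let $P_1,P_2$ be the projections on its two blocks, and write $\operatorname{tr}_N=N^{-1}\operatorname{tr}$. For a word $w=(a_1,\dots,a_k)$ and a further symbol $a$, define

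$$U_a=P_a,\qquad U_{aw}=P_aWU_w-\pi_{a_1}1\{k\ge2,\ a_2=a\}\,U_{(a_2,\dots,a_k)}.$$

These are the Wick polynomials of the Fock space model of a semicircular variable [18]. Those with $|w|\le k$ span the products $P_{a_1}W\cdots WP_{a_j}$ with $j\le k$.

**Lemma A.4.** *Suppose $\varepsilon\to0$. For fixed nonempty words $w,\tilde w$,*

$$E\operatorname{tr}_N(U_w'U_{\tilde w})=\pi_w1\{w=\tilde w\}+o(1),$$

$$N^{-1/2}E\operatorname{tr}(\tilde X'\Delta\tilde XU_w)=\pi_w\theta_w+o\Big(\sum_{1\le|\tilde w|\le|w|}|\theta_{\tilde w}|\Big).$$

**Proof.** Let $Q$ be a product of factors $W,P_1,P_2$, and let $A$ be nonrandom. Integration by parts gives

$$\begin{aligned}E\operatorname{tr}(\tilde X'A\tilde XQ)={}&N\sum_a\operatorname{tr}(A\Sigma_a)E\operatorname{tr}_N(P_aQ)\\&+\sqrt N\sum_a\sum_{Q=Q_1WQ_2}E\operatorname{tr}\Big[\tilde X'A\Sigma_a\tilde X\{\operatorname{tr}_N(P_aQ_1)Q_2+N^{-1}Q_1'P_aQ_2\}\Big].\end{aligned}$$

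Iterate this identity. Differentiating a normalized trace gives further terms of the same type, with an extra factor $N^{-2}$. Each step lowers the degree in $W$, so the iteration stops. Expectations of products of normalized traces factorize by Lemma A.1(iii). Hence

$$E\operatorname{tr}(\tilde X'A\tilde XQ)=\sum_{1\le|w|\le1+\deg Q}N^{(|w|+1)/2}\operatorname{tr}(A\Sigma_w)\{\kappa_w(Q)+O(N^{-1})\}. \tag{A.1}$$

The quantities in braces do not depend on $A$, and

$$\kappa_a(Q)=E\operatorname{tr}_N(P_aQ),\quad \kappa_{aw}(Q)=\kappa_w(\mathcal A_aQ),\quad \mathcal A_aQ=\sum_{Q=Q_1WQ_2}E\operatorname{tr}_N(P_aQ_1)\,Q_2 .$$

Take $A=I$ and divide by $N^{3/2}$. The terms with $|w|=1$ are exactly the centring of $W$. Those with $|w|\ge3$ are $O(\sqrt N\sigma)=o(1)$. By (3.2),

$$E\operatorname{tr}_N(WQ)=\sum_{Q=Q_1WQ_2}E\operatorname{tr}_NQ_1\;E\operatorname{tr}_NQ_2+o(1). \tag{A.2}$$

Write $\mathcal A=\mathcal A_1+\mathcal A_2$. Up to $o(1)$ errors in the coefficients, (A.2) gives

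$$\mathcal A_b(P_aWU_w)=1\{a=b\}(\pi_aU_w+\mathcal A_a\mathcal AU_w),\qquad E\operatorname{tr}_N(P_aWU_w)=E\operatorname{tr}_N(P_a\mathcal AU_w),$$

$$E\operatorname{tr}_N(U_w'WP_aQ)=E\operatorname{tr}_N(U_w'\mathcal A_aQ)+E\operatorname{tr}_N\{(\mathcal AU_w)'P_aQ\}.$$

By induction on $|w|$, the last term of each identity is cancelled by the term subtracted in the definition of $U_{aw}$. Thus, up to $o(1)$,

$$\mathcal A_bU_{aw}=\pi_a1\{a=b\}U_w,\qquad E\operatorname{tr}_NU_{aw}=0,\qquad E\operatorname{tr}_N(U_w'Q)=\kappa_w(Q).$$

It follows that $\kappa_w(U_{\tilde w})=\pi_w1\{w=\tilde w\}+o(1)$. This proves the first assertion. The second follows from (A.1) with $A=\Delta$. ∎
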